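# On purification and the price of determinism in decision problems with bounded memory

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent whose decision rule is a finite automaton may gain from moving between memory states at random. Basu and Chatterjee showed that only a small share of transitions need be random when there are many signals. We bound the payoff lost by making all transitions deterministic, without adding memory.

Let payoffs lie in $[0,1]$, let there be $K$ states of the world, and let no signal have conditional probability above $\eta$. For a discount factor $\delta$, put $T=\delta/(1-\delta)$ and $\lambda=\eta T$. When signals are emitted by an exogenous Markov state, the loss is at most $\min\{1,(K-1)\lambda^2,\lambda\}$ at every memory size. For $K\ge2$ and $\delta\ge1/2$, this is the worst-case loss up to an absolute constant.

In general partially observable problems, the last term in the minimum becomes of order $\lambda\min\{T,\log K/\log\log K\}$. For $K\ge2$ and $\delta\ge1/2$, the resulting bound is also sharp up to a constant, except possibly when $1/\lambda<K<1/\lambda^2$.

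## 1 Introduction

This paper asks how much a decision maker with bounded memory loses if she cannot randomise when she updates. A lottery can stand in for a counter. An agent who cannot record that she has seen a signal once can instead respond to it with probability one half. If signals are finely divided, their incidental details might do the work of the lottery.

Basu and Chatterjee (2018[2], Proposition 8) give a purification result of this kind for non-interactive problems. Suppose there are $K$ states of the world, $m$ memory states and a sufficiently large signal set $X$. They show that every automaton is equivalent to one in which the share of positive transition probabilities is at most $1/m+K/|X|$. A deterministic automaton has share $1/m$. Their result leaves some lotteries in place and does not say what those lotteries are worth.

We remove all the lotteries and determine the cost. The relevant quantity is $\lambda=\eta T$, where $\eta$ bounds the probability of any one signal and $T$ is the expected number of signals the agent receives. We obtain three conclusions.

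First, in the changing worlds model with $K\ge2$ and $\delta\ge1/2$, the worst-case loss over all problems and memory sizes is of exact order
$$\min\{1,\;K\lambda^2,\;\lambda\}.$$
The upper bound does not involve $m$. It is quadratic in $\eta$ for fixed $K$, and it never exceeds $\lambda$. By comparison, direct rounding of the automaton constructed in [2] gives the bound $Km\lambda$.

Second, a large signal space is not sufficient for purification in payoffs. With two states of the world and two memory states, a single lottery can be worth a fixed positive amount, however numerous and individually unlikely the signals are, provided the agent is patient enough.

Third, we extend purification to general problems, including interactive ones. There the state of the world can record how the agent responded to earlier signals. This multiplies the bound $\lambda$ by a factor of order at most $\log K/\log\log K$, and we show that such a factor is unavoidable.

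### 1.1 Related Literature

Hellman and Cover (1971[9]) showed that randomisation saves memory, and Hellman (1972[8]) that additional memory can replace it. Kalai and Solan (2003[11]) and Wilson (2014[19]) study random transitions in optimal automata. Berg, Ordentlich and Shayevitz (2023[4]) survey comparisons of deterministic and random machines. Kutay, Eryilmaz and Shroff (2026[13]) bound the loss of a finite controller relative to unlimited memory. Our benchmark is the best random automaton of the same size.

The closest results are bounds on the support of an optimal rule. Besides [2], these include Montúfar, Ghazi-Zahedi and Ay (2015[14]) and Montúfar and Rauh (2017[15]). The argument of [15], applied to automata, leaves at most $K-1$ lotteries at each memory state. We use it as Lemma 6. Direct rounding would then give a loss of $(K-1)\lambda$.

The use of diffuse signals in place of lotteries goes back to Dvoretzky, Wald and Wolfowitz (1951[7]) and Aumann et al. (1983[1]). We draw all the lotteries in advance, as in Kuhn (1953[12]). Kuhn's equivalence fails here because the agent is absent-minded in the sense of Piccione and Rubinstein (1997[16]). Our upper bounds measure the size of this failure.

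Lemma 8 is related to the streaming switching lemmas of Jaeger and Tessaro (2019[10]), Dinur (2020[6]) and Shahaf, Ordentlich and Segev (2020[17]). These compare sampling with and without replacement, in terms of the observer's entire memory. We compare a stored table with fresh lotteries, and our bound does not count the automaton's own memory.

The proofs also use several standard devices: the telescoping identity of policy improvement (see [15]), Bennett's exponential estimate (1962[3]), Hadamard matrices as used in discrepancy theory (Spencer, 1985[18]), and storage with false positives (Bloom, 1970[5]).

### 1.2 Outline

Section 2 sets out the model. Section 3 treats changing worlds and Section 4 treats general problems. Section 5 concludes. All proofs are in the appendix.

## 2 Framework

We use the model of [2]. The sets $\Theta$ of states, $A$ of actions and $X$ of signals are finite, with $|\Theta|\le K$. The initial state is drawn from a prior. In period $t=0,1,\dots$ the agent takes an action $a_t$ and earns $u(a_t,\theta_t)\in[0,1]$. The next state and signal are then drawn from $P(\theta',x\mid\theta_t,a_t)$. The problem is *non-interactive* if $P$ does not depend on the action. The discount factor is $\delta\in(0,1)$.

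### 2.1 Finite state automata and the price of determinism

An automaton on $M=\{1,\dots,m\}$ is a triple $\tau=\langle\sigma,d,g_0\rangle$. It consists of a transition function $\sigma:M\times X\to\Delta(M)$, a decision function $d:M\to\Delta(A)$ and an initial distribution $g_0\in\Delta(M)$. Its value is
$$V(\tau)=\mathbb E\sum_{t\ge0}(1-\delta)\delta^t u(a_t,\theta_t).$$

We call $(i,x)\in M\times X$ an *entry*. An entry is *mixed* if $\sigma(i,x)$ is not a point mass. As in [2], an automaton is *deterministic* if it has no mixed entry.

The value is linear in $g_0$, so the initial memory state can always be made deterministic at no cost. In non-interactive problems the same holds for $d$. In interactive problems $d$ may be random, and both our upper and our lower bounds allow this.

**Definition 1** *The price of determinism of a problem at memory size $m$ is*
$$\Gamma_m=\max_{\tau}V(\tau)-\max_{\tau\text{ deterministic}}V(\tau),$$
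*where both maxima are over automata with $m$ memory states.*

### 2.2 Diffuse signals

**Definition 2** *Let $0<\eta\le1$.*

1. *A problem is $\eta$-diffuse if $\sum_{\theta'}P(\theta',x\mid\theta,a)\le\eta$ for all $\theta,a,x$.*
2. *It is an $\eta$-diffuse changing world if $P(\theta',x\mid\theta,a)=P(\theta'\mid\theta)f_{\theta'}(x\mid a)$, where the signal distributions satisfy $f_{\theta'}(x\mid a)\le\eta$ throughout. The world is fixed if $P(\theta\mid\theta)=1$ for all $\theta$.*

The second condition implies the first. The investment problem of [2] is a changing world with two states and action-independent signals. Throughout, we write
$$T=\frac{\delta}{1-\delta},\qquad\lambda=\eta T.$$
If $\delta$ is read as a continuation probability, $\lambda$ bounds the expected number of times any given signal is seen.

## 3 Purification in changing worlds

Our main result consists of the next two propositions.

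**Proposition 1 (Purification)** *In an $\eta$-diffuse changing world with at most $K$ states, every automaton $\tau$ admits a deterministic automaton $\tau'$, with the same memory states and decision function, such that*
$$V(\tau')\ge V(\tau)-\min\{(K-1)\lambda^2,\ \lambda\}.$$

To construct $\tau'$, we perform each lottery once and store the outcome. This makes no difference until the same mixed entry is used twice. Once the number of mixed entries has been reduced, that observation gives the quadratic bound.

The linear bound needs a different argument, because there may be about $\lambda T$ repetitions, which can be large even when $\lambda$ is small. A repetition matters only if the agent's present position is correlated with the stored outcome. Given the path of the world, her position is just her memory state, and we show that this carries little information about the outcomes stored at that state.

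**Proposition 2 (Sharpness)** *There is an absolute constant $c>0$ with the following property. For all $K\ge2$, $\eta\in(0,1]$ and $\delta\in[1/2,1)$, there is a non-interactive, $\eta$-diffuse fixed world with at most $K$ states, a safe action and a risky action, in which*
$$\Gamma_2\ge c\min\{1,\ K\lambda^2,\ \lambda\}.$$
*The signal set can be taken arbitrarily large.*

**Example** (*One lottery*). For $K=2$, the construction has strong good news, background signals and one marginal signal. The random automaton starts with the safe action and switches permanently to the risky one after strong news. After the marginal signal it switches with probability one half.

Its share of positive transition probabilities is $1/2+1/(4|X|)$, which tends to the deterministic value as $|X|$ grows. Yet whenever $\lambda\ge1/20$, it beats every deterministic two-state automaton by an amount bounded away from zero, uniformly in $|X|$ and $\eta$.

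**Remark.** The price of determinism is continuous in $P$. With $c$ halved, the lower bound therefore also holds with full-support signals and sufficiently small positive switching probabilities, as assumed in Section 3 of [2].

## 4 Purification in general decision problems

In a general problem the next state may depend on the signal and on the action. The environment can then remember part of the agent's behaviour. To measure how much, let $\ell(y)\ge1$ be the solution of
$$\ell^{\,\ell}=\max\{y,1\}.$$
Thus $\ell(y)\sim\log y/\log\log y$ as $y\to\infty$.

**Proposition 3** *In an $\eta$-diffuse problem with at most $K$ states, every automaton $\tau$ admits a deterministic automaton $\tau'$, with the same memory states and decision function, such that*
$$V(\tau')\ge V(\tau)-\min\{(K-1)\lambda^2,\ \lambda T,\ 12\lambda\,\ell(K)\}.$$

**Proposition 4** *There is an absolute constant $c>0$ such that, for all $K\ge2$, $\eta\in(0,1]$ and $\delta\in[1/2,1)$, some $\eta$-diffuse problem with at most $K$ states and two actions has*
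$$\Gamma_2\ge c\min\{1,\ K\lambda^2,\ \lambda T,\ \lambda\,\ell(K\lambda)\}.$$

The problem in Proposition 4 is in general interactive. Its state holds a coarse list of past signals and responses, and it rewards the agent for responding differently when a signal recurs.

For given $(K,\eta,\delta)$, let $\Gamma^{\rm cw}$ be the supremum of $\Gamma_m$ over all $m$ and all $\eta$-diffuse changing worlds with at most $K$ states. Define $\Gamma^{\rm all}$ in the same way using all $\eta$-diffuse problems. The symbol $\asymp$ denotes equality up to absolute constant factors.

**Corollary 5** *Let $K\ge2$ and $\delta\ge1/2$.*

1. $\Gamma^{\rm cw}\asymp\min\{1,K\lambda^2,\lambda\}$.
2. *If $K\le1/\lambda$ or $K\ge1/\lambda^2$, then $\Gamma^{\rm all}\asymp\min\{1,K\lambda^2,\lambda T,\lambda\ell(K)\}$.*
3. *Along any sequence of parameters with $K\ge2$ and $\delta\ge1/2$,*
$$\Gamma^{\rm cw}\to0\iff\lambda\to0,\qquad\qquad\Gamma^{\rm all}\to0\iff\lambda\min\{T,\ell(K)\}\to0.$$

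## 5 Conclusions

In the worst case, the value of randomisation depends on how often an individual signal can recur during the agent's lifetime. For $\delta\ge1/2$, we have found the worst-case loss in changing worlds up to a constant. We have also found the exact condition under which the worst-case loss vanishes in general problems.

Two questions about rates remain open. For general problems with $1/\lambda<K<1/\lambda^2$, our bounds can differ by a factor of order $\ell(1/\lambda)$. For non-interactive problems that are not changing worlds, the worst-case order is $K\lambda^2$ when $2\le K\le1/\lambda$ and $\delta\ge1/2$, but we have not determined it for larger $K$.

## 6 Appendix

### 6.1 Preliminary lemmas

Given an automaton $\tau$, let $u_i(\theta)$ and $P_i(\theta',x\mid\theta)$ denote the averages of $u$ and $P$ over $a\sim d(i)$. Let $N$ be an independent random date with $\Pr(N=n)=(1-\delta)\delta^n$. Then
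$$V(\tau)=\mathbb E\,u_{i_N}(\theta_N),\qquad\mathbb EN=T,\qquad\mathbb E\binom N2=T^2.\tag{1}$$

A *random table* for $\tau$ is a map $F:M\times X\to M$ whose entries are independent, with $F(i,x)\sim\sigma(i,x)$. It defines a deterministic automaton $\tau_F=\langle F,d,g_0\rangle$. Some realisation of $F$ has value at least $\mathbb EV(\tau_F)$, so it suffices to bound this expectation.

We reveal each entry of $F$ when it is first read. Conditional on the history, the unread entries remain independent and keep their original distributions.

The first lemma adapts the argument of Montúfar and Rauh [15].

**Lemma 6** *Every automaton can be replaced by one with the same $M,d,g_0$, a weakly higher value, and at most $K-1$ mixed entries at each memory state.*

**Proof.** Let $V(\theta,i)$ be the continuation values of $\tau$. Fix $i$, and for $\varsigma:X\to\Delta(M)$ put
$$L_\theta(\varsigma)=\sum_{\theta',x,j}P_i(\theta',x\mid\theta)\,\varsigma(x)(j)\,V(\theta',j).$$
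Among the maps satisfying $L_\theta(\varsigma)\ge L_\theta(\sigma(i,\cdot))$ for every $\theta$, choose one with the fewest positive coordinates.

Suppose it mixes at $K$ signals. At each of them, consider transferring probability between two points of its support. These transfers span a space of dimension $K$. The space therefore contains a non-zero direction that leaves all but possibly one of the $L_\theta$ unchanged. Orient this direction so that the remaining form does not decrease, and move until a positive coordinate reaches zero. This contradicts minimality.

Make this replacement at every $i$. The policy evaluation operator of the new automaton maps $V(\cdot,\cdot)$ to a pointwise weakly larger function. The operator is a monotone contraction, so its fixed point is at least $V(\cdot,\cdot)$. ∎

**Lemma 7** *If the problem is $\eta$-diffuse and $\tau$ has at most $b$ mixed entries at each memory state, then*
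$$|V(\tau)-\mathbb EV(\tau_F)|\le\min\{1,b\eta\}\,\eta T^2.$$

**Proof.** The runs of $\tau$ and $\tau_F$ can be coupled to agree until some mixed entry is read for the second time. Given any history, the next entry read is mixed with probability at most $\min\{1,b\eta\}$. It equals any specified entry with probability at most $\eta$. Hence two given transitions read the same mixed entry with probability at most $\min\{1,b\eta\}\eta$. Sum over the $\binom N2$ pairs of transitions and use (1). ∎

The next lemma concerns a finite horizon $n\ge1$. Let $Z$ be a set with $k$ elements. For $0\le t<n$, let $Q_t(z',x\mid w)$ be a probability kernel from $Z\times M$ to $Z\times X$ such that
$$\sum_{z'}Q_t(z',x\mid w)\le\eta\quad\text{for all }w,x.$$
Consider a process $W_t=(z_t,i_t)$, with $W_0$ independent of $F$, in which $(z_{t+1},x_{t+1})$ is drawn from $Q_t(\cdot\mid W_t)$. In the *lottery run*, $i_{t+1}$ is drawn afresh from $\sigma(i_t,x_{t+1})$. In the *table run*, $i_{t+1}=F(i_t,x_{t+1})$. Both runs have the same initial distribution.

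**Lemma 8** *For every $G:Z\times M\to[0,1]$, the expectations of $G(W_n)$ in the two runs differ by at most $12\ell(k)\eta n$. If $k=1$, they differ by at most $\eta n$.*

**Proof.** Throughout, $\mathbb E$ refers to the table run, and $\mathcal F_s$ is its history of states and signals up to date $s$.

*Step 1: One-period errors.* Let $U_t(w)\in[-\frac12,\frac12]$ be the expectation of $G(W_n)-\frac12$ in the lottery run started from $w$ at date $t$. Let $\mathcal Q_t$ be the one-period expectation operator of that run, so that $U_t=\mathcal Q_tU_{t+1}$. For $w=(z,i)$ put
$$v_t(w)=\sum_{z',x}Q_t(z',x\mid w)\operatorname{Var}_{j\sim\sigma(i,x)}U_{t+1}(z',j),\qquad\nu=\sum_{t<n}\mathbb E\,v_t(W_t).$$
For the powers $p=1,2$, define
$$e_{t,p}=\mathbb E\big[U_{t+1}^p(W_{t+1})-(\mathcal Q_tU_{t+1}^p)(W_t)\big].$$
By telescoping, the difference we must bound is $\sum_te_{t,1}$. The law of total variance gives $v_t\le\mathcal Q_tU_{t+1}^2-U_t^2$. Telescoping again,
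$$\nu\le\tfrac14+\sum_{t<n}|e_{t,2}|.\tag{2}$$

*Step 2: A martingale for each position.* Fix $t$ and $p$, and put $h=U_{t+1}^p$. The range of $h$ has length at most one. The variance of $h(z',j)$ in $j$ is at most that of $U_{t+1}(z',j)$, because squaring is 1-Lipschitz on $[-\frac12,\frac12]$. For $w=(z,i)$ define
$$\xi^w(x,j)=\frac1\eta\sum_{z'}Q_t(z',x\mid w)\Big[h(z',j)-\sum_{j'}\sigma(i,x)(j')h(z',j')\Big].$$
Then $|\xi^w|\le1$, and $\xi^w(x,j)$ has mean zero under $j\sim\sigma(i,x)$. Applying Cauchy–Schwarz to the sum over $z'$ gives
$$\eta\sum_{x,j}\sigma(i,x)(j)\,\xi^w(x,j)^2\le v_t(w).\tag{3}$$

For $s\le t$, let $Y_s^w$ be the sum of $\xi^w(x,F(i,x))$ over the distinct signals $x$ for which entry $(i,x)$ was read in the first $s$ transitions. In the definition of $e_{t,p}$, condition on $\mathcal F_t$. Unread entries contribute zero, so
$$e_{t,p}=\eta\,\mathbb E\,Y_t^{W_t}.\tag{4}$$

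The process $Y_s^w$ moves only when $i_s=i$ and a new entry is read. Each signal has conditional probability at most $\eta$, and a new entry has its original distribution. Hence $Y^w$ is a martingale that starts at zero and has increments in $[-1,1]$. By (3),
$$\mathbb E\big[(Y_{s+1}^w-Y_s^w)^2\mid\mathcal F_s\big]\le v_t(w)\,\mathbf 1\{i_s=i\}.\tag{5}$$
At most $k$ of these martingales move in any period, whatever the size of $M$.

*Step 3: The case $k=1$.* If $v_t(w)=0$, then $Y^w=0$ almost surely. Summing (5) over the other positions gives
$$\mathbb E\sum_{w:\,v_t(w)>0}\frac{(Y_t^w)^2}{v_t(w)}\le t.$$
By Cauchy–Schwarz, $\mathbb E|Y_t^{W_t}|\le\sqrt{t\,\mathbb Ev_t(W_t)}$. Using (4) and Cauchy–Schwarz over $t$,
$$\sum_{t<n}|e_{t,p}|\le\eta n\sqrt{\nu/2}\qquad(p=1,2).$$
If $\eta n\le1$, then (2) gives $\nu\le\frac14+\sqrt{\nu/2}$. Thus $\nu\le1$, and the claim follows by taking $p=1$. If $\eta n>1$, the claim is trivial.

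*Step 4: A potential for general $k$.* Let $\psi(y)=e^y-1-y\ge0$. We use two elementary facts: $\psi(y)/y^2$ is increasing on $\mathbb R$, and $e^y\le2(1+\psi(y))$. With $t$ and $p$ fixed, write $\ell=\ell(k)$ and set
$$\kappa=1+\log\ell,\qquad\kappa_w=\frac{\kappa}{\sqrt{1+nv_t(w)}},\qquad\Phi_s=k+\sum_w\psi(\kappa_wY_s^w).$$
The first fact gives $\psi(\kappa_wy)\le y^2\psi(\kappa)/(1+nv_t(w))$ for $|y|\le1$. The martingale property and (5) then give
$$\begin{aligned}
\mathbb E\big[\psi(\kappa_wY_{s+1}^w)-\psi(\kappa_wY_s^w)\mid\mathcal F_s\big]
&=e^{\kappa_wY_s^w}\,\mathbb E\big[\psi\big(\kappa_w(Y_{s+1}^w-Y_s^w)\big)\mid\mathcal F_s\big]\\
&\le\frac{2\psi(\kappa)}n\big(1+\psi(\kappa_wY_s^w)\big)\mathbf 1\{i_s=i\}.
\end{aligned}$$
Exactly $k$ positions have $i=i_s$. Summing over $w$,
$$\mathbb E[\Phi_{s+1}\mid\mathcal F_s]\le\Big(1+\frac{2\psi(\kappa)}n\Big)\Phi_s.$$
Consequently $\Xi=\Phi_t\,e^{-2\psi(\kappa)}/k$ has expectation at most one.

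*Step 5: Conclusion.* For every $w$,
$$\kappa_wY_t^w\le\log(2\Phi_t)\le\log(2k)+2\psi(\kappa)+\log^+\Xi.$$
Since $(\log^+y)^2\le y$, the right side has $L^2$ norm at most
$$\log(2k)+2\psi(\kappa)+1\le\ell\log\ell+2e\ell\le6\ell\kappa.$$
Here we used $\log k=\ell\log\ell$ and $\psi(\kappa)\le e\ell-2$. Take $w=W_t$, divide by $\kappa_{W_t}$ and apply Cauchy–Schwarz to obtain
$$\mathbb EY_t^{W_t}\le6\ell\sqrt{1+n\,\mathbb Ev_t(W_t)}.$$
The same argument applies to $-Y$. By (4) and concavity of the square root,
$$\sum_{t<n}|e_{t,p}|\le6\ell\eta n\sqrt{1+\nu}\qquad(p=1,2).$$
If $6\ell\eta n\le1$, then (2) gives $\nu\le\frac14+\sqrt{1+\nu}$. Thus $\nu\le3$, and the claim follows by taking $p=1$. Otherwise the claim is trivial. ∎

### 6.2 Proofs from Section 3

**Proof of Proposition 1.** Apply Lemma 6, and then Lemma 7 with $b=K-1$. This gives the bound $(K-1)\lambda^2$.

For the other bound, condition on $N=n$ and on $(\theta_0,\dots,\theta_n)$. These have the same distribution under every automaton and are independent of $F$ and $i_0$. Given them and the past, the signal $x_{t+1}$ has distribution $\sum_ad(i_t)(a)f_{\theta_{t+1}}(\cdot\mid a)$, whose atoms are at most $\eta$.

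Lemma 8, with $k=1$ and $G(i)=u_i(\theta_n)$, bounds the conditional difference in payoffs by $\eta n$. By (1), $|V(\tau)-\mathbb EV(\tau_F)|\le\lambda$. Take the better of the two deterministic automata obtained. ∎

**Proof of Proposition 2.** Put $\lambda_0=\min\{\lambda,1/20\}$. Let $k\ge1$ be the largest power of two not exceeding $\min\{K-1,1/(20\lambda_0)\}$. Then
$$k\lambda_0\le\tfrac1{20},\qquad k\lambda_0^2\ge\tfrac1{400}\min\{1,K\lambda^2,\lambda\}.$$
We construct a problem with $\Gamma_2\ge10^{-4}k\lambda_0^2$.

*Step 1: The problem.* There are good states $\theta=1,\dots,k$ and one bad state $b$. We write $\operatorname{avg}$ for the average over good states.

Let $\mathsf S$ be a $k\times k$ Hadamard matrix whose first column consists of ones. Thus its entries are $\pm1$ and $\mathsf S^\top\mathsf S=kI$. Put $\phi(y)=y/(1+y)$ and $p^*=(\frac12,\dots,\frac12)\in\mathbb R^k$. Define vectors $h_\theta,h_b\in\mathbb R^k$ and a number $\rho$ by
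$$h_{\theta x}=\frac{3+\mathsf S_{\theta x}}4,\qquad h_b=\frac18\operatorname{avg}\Big[\phi'\big(\tfrac14+\lambda_0h_\theta\cdot p^*\big)h_\theta\Big],\qquad\rho=\frac8{\phi'(\lambda_0h_b\cdot p^*)}.$$
Then $h_{\theta x}\in\{\frac12,1\}$, $0<h_{bx}\le\frac18$ and $8\le\rho\le9$.

The bad state has prior probability $\rho/(1+\rho)$, and the good states share the rest equally. The safe action pays $\frac12$. The risky action pays 1 in good states and 0 in the bad state. Signal probabilities are as follows.

| Signals | Good state $\theta$ | Bad state |
|---|---|---|
| Strong signals, in total | $1/(4T)$ | $0$ |
| Marginal signal $x\in\{1,\dots,k\}$ | $\lambda_0h_{\theta x}/T$ | $\lambda_0h_{bx}/T$ |
| Background signals, in total | the remainder | the remainder |

The strong and background classes each consist of equally likely signals, in any number that is at least $1/\eta$. Every signal then has probability at most $\eta$.

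Since $T\ge1$, the background has probability at least $0.7$ in every state. For each good $\theta$ we therefore have
$$f_b\le2f_\theta\ \text{ on all signals},\qquad f_\theta\le f_b\ \text{ on background signals}.\tag{6}$$

*Step 2: Values.* Write $V=\frac12+J/(2+2\rho)$. By linearity, we need only consider deterministic decisions and initial memory states. An automaton that always takes the same action has $J\le0$.

Otherwise, call the safe memory state $L$ and the risky one $H$. In each state of the world, let $\alpha/T$ be the one-period probability of moving from $L$ to $H$, and let $\beta/T$ be that of moving back. Put $D=1+\alpha+\beta$. The discounted frequency of $H$ is $\alpha/D$ starting from $L$, and $(1+\alpha)/D$ starting from $H$. Starting from $L$, therefore,
$$J=\operatorname{avg}\frac{\alpha_\theta}{D_\theta}-\rho\frac{\alpha_b}{D_b}.$$
By (6), we always have $\beta_b\le2\beta_\theta$ and $D_b\le2D_\theta$.

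*Step 3: Reduction.* Each of the following changes, made in order, weakly increases $J$.

1. *Start in $L$.* Starting in $H$ adds $\operatorname{avg}(1/D_\theta)-\rho/D_b$, which is negative.

2. *Move to $H$ after every strong signal.* This weakly raises $\alpha_\theta$, weakly lowers $\beta_\theta$, and has no effect in the bad state. Afterwards (6) gives $\beta_\theta\le\beta_b+k\lambda_0$, and hence $1+\beta_\theta\le2(1+\beta_b)$.

3. *Do not leave $L$ after background signals.* The derivative of $J$ with respect to the probability of leaving $L$ after such a signal $x$ is
$$T\left[\operatorname{avg}f_\theta(x)\frac{1+\beta_\theta}{D_\theta^2}-\rho f_b(x)\frac{1+\beta_b}{D_b^2}\right].$$
It is non-positive, because $f_\theta(x)\le f_b(x)$, $1+\beta_\theta\le2(1+\beta_b)$, $D_b\le2D_\theta$ and $\rho\ge8$.

4. *Make $H$ absorbing.* At this point $\alpha_\theta\in[\frac14,\frac3{10}]$ and $\alpha_b\le\frac1{160}$. Each good-state term increases by
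$$\phi(\alpha_\theta)\frac{\beta_\theta}{D_\theta}\ge\frac15\cdot\frac{\beta_b}{3+\beta_b}\ge\frac{\phi(\beta_b)}{15}.$$
The subtracted term increases by $\rho\phi(\alpha_b)\beta_b/D_b\le\frac9{160}\phi(\beta_b)$, which is no larger.

None of these changes affects the vector $p\in[0,1]^k$ of probabilities of leaving $L$ after marginal signals. The resulting automaton has
$$J(p)=\operatorname{avg}\phi\big(\tfrac14+\lambda_0h_\theta\cdot p\big)-\rho\,\phi(\lambda_0h_b\cdot p).$$
Since $J(0)>0$, every deterministic two-state automaton satisfies $J\le\max_{p\in\{0,1\}^k}J(p)$.

*Step 4: The gain from mixing.* The definitions of $h_b$ and $\rho$ give $\nabla J(p^*)=0$. On $[0,\frac3{10}]$ we have $-2\le\phi''\le-0.9$. Put $z=p-p^*$. Jensen's inequality and $0<\phi'\le1$ give
$$(h_b\cdot z)^2\le\tfrac1{64}\operatorname{avg}(h_\theta\cdot z)^2.$$
By Taylor's theorem,
$$J(p^*)-J(p)\ge\big(0.45-\tfrac9{64}\big)\lambda_0^2\operatorname{avg}(h_\theta\cdot z)^2.$$

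Let $\tilde z$ be obtained from $z$ by adding $3\sum_xz_x$ to its first coordinate. Then $h_\theta\cdot z=(\mathsf S\tilde z)_\theta/4$, so $\operatorname{avg}(h_\theta\cdot z)^2=\|\tilde z\|^2/16$.

Suppose $p\in\{0,1\}^k$. If $k=1$, then $\|\tilde z\|^2=4$. If $k\ge2$, then $\|\tilde z\|^2\ge(k-1)/4\ge k/8$. In both cases,
$$J(p^*)-J(p)\ge\frac{0.3\,k\lambda_0^2}{128}.$$
Dividing by $2+2\rho\le20$ gives $\Gamma_2\ge10^{-4}k\lambda_0^2$. ∎

### 6.3 Proofs from Section 4

**Proof of Proposition 3.** Lemmas 6 and 7 give the bounds $(K-1)\lambda^2$ and $\eta T^2=\lambda T$. For the third bound, condition on $N=n$ and apply Lemma 8 with $Z=\Theta$, $Q_t(\cdot\mid\theta,i)=P_i(\cdot\mid\theta)$ and $G(\theta,i)=u_i(\theta)$. Averaging over $N$ gives $12\ell(K)\lambda$. ∎

**Proof of Proposition 4.** Put
$$r=\big\lfloor\min\{T,\ 1/\lambda,\ \ell(K\lambda)/4\}\big\rfloor.$$
If $r=0$, then $\lambda>1$ or $\ell(K\lambda)<4$, and Proposition 2 gives the result. Suppose $r\ge1$. Then $r\lambda\ge\frac18\min\{1,\lambda T,\lambda\ell(K\lambda)\}$, so it suffices to construct a problem with $\Gamma_2\ge e^{-6}r\lambda/80$.

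*Step 1: The problem.* Choose a power of two $q$ with $1/(2r\lambda)<q\le1/(r\lambda)$. Let $\mathcal Y=\mathbb F_2^{\log_2q}$ be a set of *labels*, and take $R=r^2+r$ *cells*.

The actions are 0 and 1. The signals consist of *challenges* $(z,y)$, where $z$ is a cell and $y$ a label, together with two disjoint sets $C_0,C_1$ of $\lceil1/\eta\rceil$ signals each. Unless stated otherwise, the signal is uniform on $C_0$. There are absorbing states Win and Lose. The payoff is 1 in Win and 0 elsewhere.

With probability $39/40$, the problem is an *audit*. After period 0, a fair bit $j$ is drawn and a uniform signal from $C_j$ is sent. In period 1, action $j$ leads to Win and the other action leads to Lose. This uses three further states.

With probability $1/40$, the problem is a *quiz*. Its state contains a hidden uniform vector $\omega\in\mathcal Y$ and a list, initially empty, of at most $r$ distinct cells, each carrying one bit. The quiz has two modes and begins in the first.

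1. *Waiting.* Action 1 leads to Lose. After action 0, the quiz keeps waiting unless a challenge is sent.
   - If the list has fewer than $r$ cells, a challenge is sent with probability $\gamma_1=r^2q\eta$, and its cell is uniform among the unlisted cells.
   - If the list is full, a challenge is sent with probability $\gamma_2=rq\eta$, and its cell is uniform among the listed cells.

   The label is always independent and uniform.

2. *Answering.* After challenge $(z,y)$, the state also holds $z$ and the bit $\omega\cdot y$. The next action $a$ produces the bit $a+\omega\cdot y$ modulo 2.
   - If the list is not full, $z$ is added with this bit and waiting resumes.
   - If the list is full, the quiz ends. It moves to Win if this bit differs from the one listed for $z$, and to Lose otherwise.

We have $\gamma_2\le\gamma_1\le r/T\le1$. At least $r^2$ cells are always unlisted, so every signal has probability at most $\eta$.

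There are at most $(2R+1)^r$ lists. The number of states is therefore at most
$$5+q(2R+1)^{r+1}\le\frac{5+(5r^2)^{r+1}}\lambda\le\frac{(4r)^{4r}}\lambda\le K.$$

*Step 2: Duration of the quiz.* Draw the signals of the quiz in advance, as though the agent never lost while waiting. This sequence is independent of $\omega$, and its distribution does not depend on the automaton. Let $S$ be the date at which this quiz enters an absorbing state. The value of the quiz is $\mathbb E[\delta^S\mathbf 1\{\text{win}\}]$.

Since $\gamma_1>r/(2T)$, $\gamma_2>1/(2T)$ and $1\le r\le T$,
$$\mathbb ES=r(1/\gamma_1+1)+(1/\gamma_2+1)\le6T.$$
Jensen's inequality and $\delta^T=(1+1/T)^{-T}\ge e^{-1}$ give
$$B:=\mathbb E\delta^S\ge e^{-6}.$$

*Step 3: A random automaton.* Use memory states 0 and 1, start in 0, and take action $i$ in memory state $i$. Move to $j$ after a signal in $C_j$, and toss a fair coin after a challenge. This automaton passes the audit. Given the signals, it wins the quiz with probability one half. Its value is
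$$\tfrac{39}{40}\delta^2+\tfrac1{40}\cdot\tfrac B2.$$

*Step 4: Deterministic automata.* Consider any two-state automaton with deterministic transitions. Let $d_i$ be its probability of action 1 in memory state $i$, and name the memory states so that $d_0\le d_1$. Put $\varepsilon=\max\{d_0,1-d_1\}$. The audit is failed with probability at least $\frac12d_0+\frac12(1-d_1)\ge\varepsilon/2$.

For the quiz, run the automaton on the signals drawn in Step 2. Condition on these signals and on the initial memory state, which together fix the memory path. Each action differs from the name of the current memory state with probability at most $\varepsilon$.

Let $(z,y')$ be the final challenge, and let $(z,y)$ be the earlier challenge with the same cell. Consider the two answers and the two waiting actions immediately before them. Except with probability at most $4\varepsilon$, all four equal the names of their memory states. On that event, a win requires both challenges to have been received in memory state 0. It therefore requires
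$$\sigma\big(0,(z,y)\big)+\sigma\big(0,(z,y')\big)+\omega\cdot(y+y')=1\pmod2.$$
This is impossible if $y=y'$, and it has probability one half otherwise. Since $\Pr(y=y'\mid S)=1/q$,
$$\Pr(\text{win}\mid S)\le\frac12-\frac1{2q}+4\varepsilon.$$

The automaton thus falls short of the one in Step 3 by at least
$$\frac{39}{40}\delta^2\frac\varepsilon2+\frac B{40}\Big(\frac1{2q}-4\varepsilon\Big)\ge\frac B{80q}\ge\frac{e^{-6}r\lambda}{80}.$$
The first inequality uses $\delta\ge\frac12$ and $B\le1$. ∎

**Proof of Corollary 5.** Part 1 follows from Propositions 1 and 2 and the trivial bound $\Gamma_m\le1$.

For part 2, suppose first that $K\le1/\lambda$. The stated minimum then equals $K\lambda^2$, and Propositions 2 and 3 apply. Suppose next that $K\ge1/\lambda^2$, so that $K\lambda\ge\sqrt K$. The definition of $\ell$ gives $\ell(y^2)\le2\ell(y)$ for $y\ge1$. Hence $\ell(K\lambda)\ge\ell(K)/2$, and Propositions 3 and 4 apply.

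In part 3, the first equivalence follows from part 1. Sufficiency in the second follows from Proposition 3. For necessity, suppose $\Gamma^{\rm all}\to0$. Since $\Gamma^{\rm all}\ge\Gamma^{\rm cw}$, we have $\lambda\to0$. Along the terms with $K<1/\lambda^2$,
$$\lambda\ell(K)\le2\lambda\ell(1/\lambda)\to0.$$
Along the remaining terms $K\lambda^2\ge1$, and part 2 gives $\lambda\min\{T,\ell(K)\}\to0$. ∎
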